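# The Convergence Rate of Pointwise $\mathcal V$-Information: A One-Pass Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise $\mathcal V$-information (PVI) scores the confidence of a neural network on individual inputs. Wongso, Ghosh and Motani (2025, Theorem 1) bound its mean estimation error by a Rademacher term, a variance term and a deviation term. Their proof imports a guarantee for aggregate $\mathcal V$-information, and the standard route to such guarantees has two stages: McDiarmid's inequality and symmetrization with a second sample. We replace both stages by a single recursion over the training points. The proof is self-contained, fits on a page, and halves the deviation term. We also correct a misprint. The variance in the theorem must be that of the log-probabilities, as in the original proof; with the printed variance of the probabilities, the statement is false. Finally, we show that the original constants remain valid when the null model is fitted to the sample.

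## 1. Introduction

A confidence score helps a user decide when to rely on a deep neural network. Since the score is itself learned from data, its estimation error matters too. Wongso et al. (2025) compare three pointwise information measures as confidence scores and find PVI the most effective. The one theorem in their main text, Theorem 1, bounds the error of the PVI estimator. This paper gives a simpler proof of that theorem. Earlier work, including the origins of the ideas we use, is discussed in Appendix A.

**Motivation.** There are two reasons to revisit the proof.

1. **The Main Step Is Imported:** The original argument centers the true and estimated PVI at their aggregate values. It then cites Lemma 3 of Xu et al. (2020), which contains all of the probabilistic work.

2. **The Standard Route Takes Two Passes:** That citation can be replaced by the textbook one-sided Rademacher bound, which gives the shortest earlier route we know. The textbook proof first concentrates a supremum around its mean, using McDiarmid's inequality. It then bounds that mean by introducing a second sample and randomly exchanging points between the two samples.

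**Contributions.**

1. **A One-Pass Proof.** We follow one sequence that starts at the Rademacher complexity and ends at the supremum to be bounded. A one-line identity controls each step, and there is no mean left to estimate afterwards. The entire proof is Appendix B.1.

2. **A Precise Statement.** We show that a logarithm is missing from the printed definition of the variance term and cannot be left out (Proposition 2). We also remove the original proof's assumption that the training labels are exactly balanced (Proposition 1). The main proof uses neither proposition.

## 2. Information-Theoretic Measures

**Notation.** Let $Z=(X,Y)$ have law $P=P_{XY}$, and let $Z_1,\dots,Z_n$ be an i.i.d. training sample. We write $Ph=\mathbb E\,h(Z)$ and $P_nh=\frac1n\sum_i h(Z_i)$. When $h$ depends on the training sample, $Ph$ and $\operatorname{var}(h)$ refer to a fresh point $Z$, with the sample held fixed. With independent uniform signs $\sigma_i$, the Rademacher complexity of a class $\mathcal H$ is

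$$\mathcal R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(Z_i).\tag{1}$$

The signs have mean zero, so adding one fixed function to every member of $\mathcal H$ leaves (1) unchanged. The convention with an absolute value inside the supremum gives a quantity at least as large, so our bounds hold for it too.

Logarithms are natural. The bounds in bits follow by rescaling, since $\ln(1/\delta)\le\log_2(1/\delta)$. As usual, suprema are assumed measurable and the named minimizers are assumed to exist.

**Definition 1** (**PVI**; Xu et al., 2020; Ethayarajh et al., 2022). *Let $\mathcal V$ be a family of predictors, each sending an input $x$, or the null input $\varnothing$, to a distribution on labels. Let $f^*$ minimize $\mathbb E[-\log f[X](Y)]$ and let $f_0^*$ minimize $\mathbb E[-\log f[\varnothing](Y)]$ over $\mathcal V$. Then*

$$pvi(x\to y)=-\log f_0^*[\varnothing](y)+\log f^*[x](y).\tag{2}$$

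**PVI Estimator.** In the setting of Wongso et al. (2025), there are two equally likely labels and the network can output the uniform distribution. The first term of (2) is therefore $\log2$. Their proof uses the same value in the estimator:

$$\widehat{pvi}_n(x\to y)=\log2+\log\widehat f[x](y).\tag{3}$$

The trained network $\widehat f$ minimizes the empirical log-loss over $\mathcal V$, as in the analysis of Xu et al. (2020) on which that proof relies.

## 3. Theoretical Properties

We state the results here and prove them in Appendix B.

### 3.1. Convergence Rate

**Theorem 1** (**PVI convergence rate**). *Let $X\in\mathbb R^{d_x}$ and $P(Y=0)=P(Y=1)=1/2$. Let $\mathcal V$ be the predictors realized by a fixed network architecture, and suppose that all their log-probabilities lie in $[-B,B]$. Put $\mathcal G_{\mathcal V}=\{(x,y)\mapsto\log f[x](y):f\in\mathcal V\}$ and*

$$M=\max\left\{\operatorname{var}\big(\log f^*[X](Y)\big),\ \operatorname{var}\big(\log\widehat f[X](Y)\big)\right\}.\tag{4}$$

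*For every $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*

$$\mathbb E_{X,Y}\left|pvi-\widehat{pvi}_n\right|\le2\mathcal R_n(\mathcal G_{\mathcal V})+2\sqrt M+2B\sqrt{\frac{2\log(1/\delta)}n}.\tag{5}$$

*In fact, (5) holds with probability at least $1-\delta$ and with $B$ in place of $2B$.*

**Remark 1** (**On the scope of the proof**). *The proof uses neither the network structure nor the number of labels. It applies to any finite label set, provided the estimator uses the population null term. If training reaches the minimum empirical loss only to within $\eta$, the same proof adds $\eta$ to the bound.*

### 3.2. The Null Model and the Variance Term

The original proof justifies the term $\log2$ in (3) by taking the training set to be balanced. An i.i.d. sample usually is not, so a null model fitted to it need not be uniform. The slack in Theorem 1 covers this extra error.

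**Proposition 1** (**Fitted null model**). *In the setting of Theorem 1, suppose that $\{f[\varnothing](1):f\in\mathcal V\}$ is an interval containing $1/2$. Let $\widehat f_0$ minimize $-\sum_i\log f[\varnothing](Y_i)$ over $\mathcal V$, and replace $\log2$ in (3) by $-\log\widehat f_0[\varnothing](y)$. Then (5) holds with probability at least $1-2\delta$, with the same $M$.*

The set of null predictions is an interval whenever the network depends continuously on parameters that range over a connected set.

In Wongso et al. (2025), definition (4) is printed without the logarithms. Their proof, however, uses $\sqrt M$ to bound the mean absolute deviation of the PVI by Cauchy–Schwarz, and that step requires (4). The printed version cannot be recovered by another argument.

**Proposition 2** (**The logarithms are necessary**). *If $M$ is replaced by*

$$M_{\rm prob}=\max\left\{\operatorname{var}\big(f^*[X](Y)\big),\ \operatorname{var}\big(\widehat f[X](Y)\big)\right\},$$

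*then the assertion (5) is false, even for a single neuron with a scalar input.*

**Remark 2** (**On other variances**). *A $K$-Lipschitz map increases a standard deviation by at most a factor $K$. Since $\log$ is $e^B$-Lipschitz on $[e^{-B},1]$, Theorem 1 does hold with $2e^B\sqrt{M_{\rm prob}}$ as its middle term. Since $u\mapsto-\log(1+e^{-u})$ is $1$-Lipschitz, it also holds unchanged if $M$ is computed from the logit margin of the true label.*

### 3.3. Theoretical Takeaways

**T1 One Side Suffices:** The error $\widehat{pvi}_n-pvi$ has nonnegative training mean and nonpositive population mean. A one-sided bound therefore controls its absolute mean, and aggregate $\mathcal V$-information is not needed.

**T2 One Pass Suffices:** The martingale behind McDiarmid's inequality starts at an expected supremum, which a second argument must then bound. Our sequence starts at $2n\mathcal R_n$ by definition. Identity (8) below takes the place of the symmetrization stage. The other tools are Hoeffding's one-variable lemma, which we prove where it is used, and the Markov and Cauchy–Schwarz inequalities.

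## 4. Reflections

The PVI bound follows from one recursion over the sample and one application of Cauchy–Schwarz. The argument gives a smaller deviation term, and the saving is enough to account for a fitted null model.

**Limitations.** We prove the theorem with the variance used in its original proof, because the literal printed statement is false. As in the original result, the term $2\sqrt M$ need not vanish as $n$ grows. The example in Appendix B.3 shows that some such term is unavoidable: two predictors can have the same optimal loss and still assign different PVI values.

## References

Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

Bandeira, A. S., Singer, A., and Strohmer, T. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

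Ethayarajh, K., Choi, Y., and Swayamdipta, S. Understanding dataset difficulty with $\mathcal V$-usable information. *ICML*, 2022.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

Koltchinskii, V. and Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30:1–50, 2002.

Lugosi, G. and Neu, G. Online-to-PAC conversions: Generalization bounds via regret analysis. arXiv:2305.19674, 2023.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

Rakhlin, A., Shamir, O., and Sridharan, K. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

Rakhlin, A. and Sridharan, K. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925, 2015.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

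Wongso, S., Ghosh, R., and Motani, M. Pointwise information measures as confidence estimators in deep neural networks: A comparative study. *ICML*, PMLR 267:66992–67034, 2025.

Xu, Y., Zhao, S., Song, J., Stewart, R., and Ermon, S. A theory of usable information under computational constraints. *ICLR*, 2020. arXiv:2002.10689.

# Supplementary Materials

## A. Related Work

**Pointwise $\mathcal V$-Information.** Xu et al. (2020) introduced $\mathcal V$-information and bounded its estimation error by Rademacher complexity. Ethayarajh et al. (2022) defined the pointwise version. The bound (5) is due to Wongso et al. (2025). We keep their idea of splitting the error into a mean and a fluctuation and applying Cauchy–Schwarz to the latter.

**Rademacher Bounds.** The statement of Lemma 1 below is classical (Koltchinskii & Panchenko, 2002; Bartlett & Mendelson, 2002), as is its application to empirical risk minimizers. Its usual proof combines the inequality of McDiarmid (1989) with symmetrization. See Shalev-Shwartz & Ben-David (2014, Chapter 26) or, for a recent account, Bandeira et al. (2026, Theorem 9.5). The exponential moment calculation that ends our proof is due to Hoeffding (1963) and Azuma (1967).

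**Potentials from Online Learning.** Our sequence (7) combines an observed past with a randomly signed future. It is adapted from the relaxations and random playouts that Rakhlin, Shamir and Sridharan (2012) use to design online algorithms. Rakhlin & Sridharan (2015) derive tail bounds by dominating a supremum by a complexity term plus a martingale, and Lugosi & Neu (2023) obtain generalization bounds in a similar way. We claim no novelty for this general method. The point used here is that, for an i.i.d. sample, identity (8) supplies the martingale directly, without an online algorithm or a minimax theorem.

## B. Theoretical Analysis & Proofs

### B.1. Convergence Rate

**Lemma 1** (**One-sided deviation**). *Let $\mathcal H$ be a class of functions with values in $[-b,b]$, where $b>0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{h\in\mathcal H}(P_nh-Ph)\le2\mathcal R_n(\mathcal H)+b\sqrt{\frac{2\log(1/\delta)}n}.\tag{6}$$

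*Proof.* Let $\mathbb E_{>k}$ denote the average over $(Z_i,\sigma_i)_{i>k}$, and set

$$W_k=\mathbb E_{>k}\sup_{h\in\mathcal H}\Big[\sum_{i\le k}\big(h(Z_i)-Ph\big)+2\sum_{i>k}\sigma_ih(Z_i)\Big].\tag{7}$$

Then $W_0=2n\mathcal R_n(\mathcal H)$ and $W_n=n\sup_h(P_nh-Ph)$.

Fix $k\ge1$ and condition on $Z_1,\dots,Z_{k-1}$. Let $a_h$ be the bracket in (7) with its $k$-th term deleted, and put

$$u_\pm(z)=\tfrac12\,\mathbb E_{>k}\sup_h\,[a_h\pm2h(z)].$$

Averaging over $\sigma_k$ and $Z_k$ shows that $W_{k-1}=Pu_++Pu_-$. For $W_k$ we use the identity

$$a_h+h(Z_k)-Ph=\tfrac12\,[a_h+2h(Z_k)]+\tfrac12\int[a_h-2h(z)]\,dP(z).\tag{8}$$

Bound each bracket on the right by its supremum over $h$. Then take the supremum on the left and apply $\mathbb E_{>k}$. This gives

$$W_k\le u_+(Z_k)+Pu_-=W_{k-1}+u_+(Z_k)-Pu_+.\tag{9}$$

The function $u_+$ stays within $b$ of the constant $\frac12\mathbb E_{>k}\sup_ha_h$, so its variance under any law is at most $b^2$. Let $\psi(\lambda)=\log Pe^{\lambda(u_+-Pu_+)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(\lambda)$ is the variance of $u_+$ under the law proportional to $e^{\lambda u_+}dP$. Hence $\psi(\lambda)\le\lambda^2b^2/2$, which is Hoeffding's lemma.

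By (9), we therefore have $\mathbb Ee^{\lambda W_k}\le e^{\lambda^2b^2/2}\,\mathbb Ee^{\lambda W_{k-1}}$ for $\lambda>0$. Iterating and applying Markov's inequality with $\lambda=t/b^2$ yields, for $t>0$,

$$\Pr(W_n>W_0+nt)\le e^{n\lambda^2b^2/2-n\lambda t}=e^{-nt^2/(2b^2)}.$$

Take $t=b\sqrt{2\log(1/\delta)/n}$. $\square$

**Proof of Theorem 1.** Let $g^*,\widehat g\in\mathcal G_{\mathcal V}$ be the log-probabilities of $f^*,\widehat f$, and let $\mathcal H=\{g-g^*:g\in\mathcal G_{\mathcal V}\}$. Then $\mathcal R_n(\mathcal H)=\mathcal R_n(\mathcal G_{\mathcal V})$. Log-probabilities lie in $[-B,0]$, so $|h|\le B$ for all $h\in\mathcal H$.

The error $\widehat{pvi}_n-pvi$ is the function $\widehat h=\widehat g-g^*\in\mathcal H$. The optimality of $f^*$ and of $\widehat f$ gives $P\widehat h\le0\le P_n\widehat h$. By the triangle and Cauchy–Schwarz inequalities,

$$P|\widehat h|\le|P\widehat h|+P|\widehat g-P\widehat g|+P|g^*-Pg^*|\le(P_n\widehat h-P\widehat h)+2\sqrt M.\tag{10}$$

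Lemma 1 with $b=B$ now gives the stronger assertion of the theorem, and hence (5). $\square$

### B.2. The Fitted Null Model

**Proof of Proposition 1.** We keep the notation above. With two labels, every predicted probability lies in $[e^{-B},1-e^{-B}]$. Thus $|h|\le L:=\log(e^B-1)$ for $h\in\mathcal H$.

Put $q=\widehat f_0[\varnothing](1)$. Fitting the null model changes the estimator by a function whose mean absolute value is

$$t=\tfrac12|\log(2q)|+\tfrac12|\log(2-2q)|=\tfrac12\Big|\log\frac q{1-q}\Big|\le\frac L2.$$

Let $s(x,y)=2y-1$, so that $Ps=0$. The Bernoulli log-likelihood is strictly concave, and it is maximized over an interval containing $1/2$. Hence $q$ lies between $1/2$ and the sample frequency of label $1$, which gives $\tanh t=|2q-1|\le|P_ns|$. The inequality $e^{2t}\ge1+2t$ is equivalent to $t\le(1+t)\tanh t$. Therefore $t\le\kappa|P_ns|$, where $\kappa=1+L/2$.

Adding this to (10) bounds the total error by

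$$2\sqrt M+\max_{\pm}\ \sup_{h\in\mathcal H}\,(P_n-P)(h\pm\kappa s).$$

Each class $\mathcal H\pm\kappa s$ has Rademacher complexity $\mathcal R_n(\mathcal G_{\mathcal V})$ and is bounded in absolute value by $1+3L/2$. By the AM–GM inequality,

$$e^B=1+3\cdot\frac{e^L}3\ge4\Big(\frac{e^{3L}}{27}\Big)^{1/4}.$$

So $4B\ge3L+\log(256/27)>3L+2$, that is, $1+3L/2<2B$. Apply Lemma 1 to both classes with $b=2B$ and take a union bound. $\square$

### B.3. The Variance Term

**Proof of Proposition 2.** Let $X$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and let $Y=|X|$. The labels are balanced. Let $\mathcal V$ consist of all neurons

$$f[x](1)=\min\Big\{\tfrac23,\ \max\big\{\tfrac13,\ wx+c\big\}\Big\},\qquad w,c\in\mathbb R,$$

with $f[x](0)=1-f[x](1)$ and with zero as the null input. We may take $B=\log3$. Grouping the sum in (1) by the three support points and applying Cauchy–Schwarz gives $\mathcal R_n(\mathcal G_{\mathcal V})\le3B/\sqrt n$.

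*Population optimum.* Write $v_x=f[x](1)$. The vector $v=(v_{-1},v_0,v_1)$ is monotone, and its expected log-likelihood is $\frac14\log\big(v_{-1}(1-v_0)^2v_1\big)$. If $v$ is nondecreasing, then

$$v_{-1}(1-v_0)^2v_1\le\tfrac23\,v_0(1-v_0)^2\le\tfrac8{81}.$$

Equality holds throughout only at $v^+=(\frac13,\frac13,\frac23)$, which is realized by $w=c=\frac13$. By symmetry, the only other optimum is $v^-=(\frac23,\frac13,\frac13)$. Let $f^*$ realize $v^+$.

*Empirical optimum.* The realizable vectors form a bounded finite union of polyhedra, and hence a compact set. The empirical log-likelihood converges uniformly on this set, because the three sample frequencies converge. So the trained vector $\widehat v$ exists, and its distance from $\{v^+,v^-\}$ tends to zero in probability.

With probability tending to $1/2$, the input $-1$ occurs more often than the input $1$. On that event $\widehat v_{-1}\ge\widehat v_1$, since otherwise replacing $w$ by $-w$ would increase the likelihood. Thus $\widehat v$ lies in any given neighborhood of $v^-$ with probability at least $1/2-o(1)$.

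*The violation.* The probabilities assigned to the true label at $x=-1,0,1$ are $(\frac13,\frac23,\frac23)$ under $v^+$ and $(\frac23,\frac23,\frac13)$ under $v^-$. Both have variance $1/48$. At $\widehat v=v^-$, therefore,

$$\mathbb E_{X,Y}\left|pvi-\widehat{pvi}_n\right|=\tfrac12\log2>0.34,\qquad2\sqrt{M_{\rm prob}}=\frac2{\sqrt{48}}<0.29.$$

Both quantities are continuous in $\widehat v$, and the other two terms of (5) tend to zero for fixed $\delta$. The bound with $M_{\rm prob}$ thus fails with probability at least $1/2-o(1)$. This exceeds $2\delta$ for any fixed $\delta<1/4$ and all large $n$. $\square$

**Remark 3** (**On the robustness of the example**). *Measuring in bits only increases the error. Fitting the null model changes it by a quantity that tends to zero in probability. The tie between $v^+$ and $v^-$ can also be removed. Moving mass $n^{-2}$ from $-1$ to $1$ keeps the labels balanced, makes $v^+$ the unique optimum, and changes the law of the sample by at most $1/n$ in total variation.*
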